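# The Computational Price of Unknown Changepoints in Piecewise Monotone Regression on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on a directed acyclic graph with $n$ vertices is piecewise monotone if it is nondecreasing along every edge outside an unknown set $S$. We ask how closely an efficient estimator can follow the oracle, that is, isotonic regression with $S$ known, under Gaussian noise of known unit variance. If $R$ is the total squared risk of the oracle, exhaustive search has risk $O(1+R+|S|\log n)$. For every $\varepsilon>0$, we construct a polynomial-time estimator whose risk, on every such graph and signal, is at most $n^{1/4+\varepsilon}$ times a polynomial in $|S|$ and $R$ that depends on $\varepsilon$. If there are pseudorandom functions in $\mathrm{NC}^1$ secure against polynomial-size circuits, the exponent $1/4$ cannot be lowered, even for signals with two monotone pieces. The upper bound combines two unconditional results. First, the oracle's degrees of freedom can be attained efficiently up to a factor $n^{\varepsilon}$ and a polynomial in $|S|$. Second, the degrees of freedom of isotonic regression at any monotone signal on any partial order are $O(n^{1/4}(1+R)^{5/4}\sqrt{\log n})$.

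**Keywords:** piecewise monotone function, isotonic regression, oracle inequality, degrees of freedom, statistical–computational gap

## 1 Introduction

Isotonic regression estimates a vector that is known to increase along the edges of a directed graph. It needs no tuning, and its risk adapts to the signal. However, a single wrong edge can make that risk arbitrarily large. This paper studies the cost of not knowing which edges are wrong.

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n\ge2$ vertices. We observe
$$y=\theta^*+\xi,\qquad \xi\sim N(0,I_n).$$
Any known noise variance reduces to this case by scaling.

**Definition 1.1.** For $S\subseteq E$, let
$$K_S=\{\theta\in\mathbb R^V:\theta_v\le\theta_w\text{ for all }(v,w)\in E\setminus S\}.$$
Vectors in $K_S$ are *piecewise monotone with changepoints in $S$*. The *oracle* $\hat\theta_S$ is the projection of $y$ onto $K_S$. For $\theta^*\in K_S$, its risk and degrees of freedom are
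$$R_S(\theta^*)=\mathbb E\|\hat\theta_S-\theta^*\|^2,\qquad \mathrm{df}_S(\theta^*)=\mathbb E\langle\xi,\hat\theta_S-\theta^*\rangle .$$

If $\theta^*$ is monotone on each piece of a partition of $V$, we may take $S$ to be the set of edges between different pieces. Then $\hat\theta_S$ is the *partition oracle*, which runs isotonic regression separately on the true pieces.

Minami (2020) proved risk bounds for piecewise monotone signals on a path. In experiments on paths and grids, that paper found the nearly-isotonic regression of Tibshirani et al. (2011) to be almost as accurate as the partition oracle. It asked whether an efficient estimator can adapt to piecewise monotone signals on a given graph, and proposed nearly-isotonic regression as a candidate. We study this question with the oracle as the benchmark, signal by signal.

### 1.1 Summary of theoretical results

With unlimited computation, unknown changepoints are cheap. A standard selection rule satisfies
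$$\mathbb E\|\hat\theta-\theta^*\|^2\le 4R_S(\theta^*)+32|S|\log\frac{e|E|}{|S|}+12 \tag{1}$$
for all $S$ and all $\theta^*\in K_S$ (Proposition 5.1).

We ask much less of efficient estimators. Call an exponent $\alpha$ *attainable* if there are a polynomial-time estimator, which sees only $G$ and $y$, and a constant $c$ such that
$$\mathbb E\|\hat\theta-\theta^*\|^2\le c\,n^{\alpha}\bigl(1+|S|+R_S(\theta^*)\bigr)^{c}$$
for every DAG, every $S$ and every $\theta^*\in K_S$. By (1), every $\alpha>0$ would qualify without the time restriction.

**Theorem 1.2.**

(a) Every $\alpha>1/4$ is attainable.

(b) If pseudorandom functions exist in $\mathrm{NC}^1$ (Assumption 3.1), no $\alpha<1/4$ is attainable.

For example, suppose that $|S|=n^{o(1)}$ and that the oracle has mean squared error $n^{-1+o(1)}$ per vertex. Exhaustive search keeps this nearly parametric rate. Under the assumption, polynomial-time estimators can guarantee $n^{-3/4+\varepsilon}$ over all DAGs, but not $n^{-3/4-\varepsilon}$.

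The theorem comes from three results.

- Driven by the noise, isotonic regression can evaluate Boolean formulas. The oracle can therefore recover a pseudorandom signal whose key is the partition (Theorem 3.2).
- A polynomial-time estimator attains $\mathrm{df}_S$ up to a factor $n^\varepsilon$ and a polynomial in $|S|$ (Theorem 4.1).
- We always have $\mathrm{df}_S\le Cn^{1/4}(1+R_S)^{5/4}\sqrt{\log(en)}$ (Theorem 4.2).

The upper bounds need no growth condition, minimal piece size, degree bound or bound on the range of $\theta^*$. They are informative when $|S|$ is at most a small power of $n$.

### 1.2 Organization

Section 2 reviews related work. Section 3 states the lower bound, Section 4 the upper bounds, and Section 5 the bound for exhaustive search. Section 6 discusses what remains open. The appendices contain the algorithm and the proofs.

### 1.3 Notation

We write $L=\log(en)$, $\|\cdot\|$ for the Euclidean norm, and $x(A)=\sum_{v\in A}x_v$. The letters $C,c$ denote positive absolute constants, and $C_q$ may depend on $q$. Every vertex reaches itself. A set is an *upper set* of a graph if no edge leaves it.

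A *polynomial-time estimator* is a randomized algorithm that reads $G$ and $y$, the latter rounded to polynomially many binary places, and runs in time polynomial in the input length. Given a sequence of graphs, an estimator has *polynomial size* if, whenever $\|y\|_\infty\le n$, it is computed from the rounded data by a randomized Boolean circuit of size $n^{O(1)}$. The circuit may depend on the graph in any way. Polynomial-time estimators have polynomial size.

## 2 Related work

For monotone signals, risk bounds that adapt to the signal were proved by Bellec (2018) on the path, and by Han et al. (2019) and Deng and Zhang (2020) on lattices and other graphs. For piecewise constant signals on undirected graphs, Fan and Guan (2018) showed that an efficient approximation of the $\ell_0$-penalized estimator retains its statistical guarantee. For piecewise monotone signals, the risk bounds of Minami (2020) concern the path. Recent work on nearly-isotonic regression on graphs gives pointwise formulas (Chatterjee and Ghoshal, 2026) and a generalized lasso formulation (Pastukhov, 2026).

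The closest computational lower bounds are those of Shah et al. (2019) and Pananjady and Samworth (2022). Under planted clique hypotheses, they show that efficient estimators cannot adapt optimally in isotonic models whose order is hidden by unknown permutations. In our problem the order is known except for $n^\varepsilon$ edges. The use of cryptography to rule out learners with unrestricted output goes back to Kearns and Valiant (1994).

Our proofs borrow several ideas. Flow networks with geometrically growing capacities were used to simulate circuits by Goldschlager et al. (1982). Our estimator corrects itself on sets where its residual is large, as in multicalibration (Hébert-Johnson et al., 2018). It reuses data through randomized tests that delete accepted points, a device of Kaplan et al. (2021), for which we give a direct Gaussian analysis. The construction of the candidate sets uses depth-first orderings as in Madrid Padilla et al. (2018), and a guess-and-restrict step in the spirit of Bhaskara et al. (2010).

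## 3 Lower bounds

A *formula* in $x\in\{0,1\}^\kappa$ is a binary tree of AND and OR gates whose inputs are literals $x_j$ or $\neg x_j$.

**Assumption 3.1.** There is a constant $c_0$ with the following property. For every large $\kappa$, there are a random key $x\in\{0,1\}^\kappa$ and formulas $f_1,f_2,\dots$ of depth at most $c_0\log_2\kappa$. For each fixed integer $p$, circuits of size $\kappa^{O(1)}$ distinguish $(f_i(x))_{i\le\kappa^p}$ from a uniform string only with advantage $o(1)$.

The assumption holds if there is a pseudorandom function in $\mathrm{NC}^1$ secure against polynomial-size circuits: let $f_i(x)$ be its value at $i$. Such functions exist if factoring Blum integers, or the decisional Diffie–Hellman problem, is hard for these circuits (Naor and Reingold, 2004).

**Theorem 3.2.** Suppose that Assumption 3.1 holds, and fix $\varepsilon>0$. There are DAGs $G_\kappa$ with $n\to\infty$ vertices, and signals $\theta^x\in[0,1]^n$ indexed by $x\in\{0,1\}^\kappa$, with the following properties.

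(i) Each $\theta^x$ is monotone on both pieces of a partition into two weakly connected sets. For large $\kappa$, the set $S_x$ of edges between the pieces satisfies
$$|S_x|\le n^\varepsilon,\qquad R_{S_x}(\theta^x)\le n^\varepsilon .$$

(ii) Every estimator of polynomial size satisfies, for all large $\kappa$,
$$\max_x\ \mathbb E_{\theta^x}\|\hat\theta-\theta^x\|^2\ge n^{1/4}/30 .$$

Taking $\varepsilon$ small gives Theorem 1.2(b).

**Remark 3.3.** The estimator may output any vector and may use unlimited preprocessing of the graph. In particular, the bound covers nearly-isotonic regression with any graph topology on $V$, any edge weights of polynomial bit length, and any efficient tuning rule.

## 4 Risk bounds for polynomial-time estimators

### 4.1 Risk bounds in terms of degrees of freedom

For each integer $q\ge1$, Appendix A defines an estimator $\hat\theta^{(q)}$ that uses only $G$ and $y$ and takes $n^{O(q)}$ operations.

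**Theorem 4.1.** For every DAG, every $S\subseteq E$ and every $\theta^*\in K_S$,
$$\mathbb E\|\hat\theta^{(q)}-\theta^*\|^2\le C_q\,n^{2/q}L^8\,(1+|S|)^{q+5}\,\mathrm{df}_S(\theta^*).$$

The quantity $\mathrm{df}_S$ is the expected number of connected constant pieces of the oracle fit. It lies between $R_S$ and the statistical dimension of the tangent cone of $K_S$ at $\theta^*$ (Lemma E.1). So any bound on that statistical dimension, the usual route to adaptive risk bounds, transfers to $\hat\theta^{(q)}$ at the cost of the displayed factor.

The estimator does not try to identify $S$. It looks for large sets of vertices that are reachable from a common vertex without crossing $S$. On such a set, $\theta^*$ is bounded below by its value at that vertex.

### 4.2 Degrees of freedom versus risk

The next result concerns ordinary isotonic regression on an arbitrary partial order, since $G-S$ can be any DAG.

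**Theorem 4.2.** For every DAG, every $S\subseteq E$ and every $\theta^*\in K_S$,
$$\mathrm{df}_S(\theta^*)\le C\sqrt L\;n^{1/4}\bigl(1+R_S(\theta^*)\bigr)^{5/4}.$$

**Corollary 4.3.** Under the same conditions,
$$\mathbb E\|\hat\theta^{(q)}-\theta^*\|^2\le C_q\,n^{1/4+2/q}L^9(1+|S|)^{q+5}\bigl(1+R_S(\theta^*)\bigr)^{5/4}.$$

Taking $q$ large gives Theorem 1.2(a).

## 5 Model selection based estimators

To confirm that the gap is computational, we record a standard consequence of sample cloning (Nemirovski, 2000). Draw an independent $\zeta\sim N(0,I_n)$ and put $y^\pm=y\pm\zeta$. Let $\tilde\theta_S$ be the projection of $y^+$ onto $K_S$. Let $\hat S$ minimize
$$\|y^--\tilde\theta_S\|^2+\mathrm{pen}(S),\qquad \mathrm{pen}(S)=16|S|\log\frac{e|E|}{|S|},$$
over all $S\subseteq E$, with $\mathrm{pen}(\emptyset)=0$.

**Proposition 5.1.** The estimator $\tilde\theta_{\hat S}$ satisfies (1) for every $S$ and every $\theta^*\in K_S$.

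## 6 Discussion

Under Assumption 3.1, unknown changepoints have a logarithmic statistical price but a polynomial computational price, with exponent $1/4$. Theorem 4.1 locates the cause. When $|S|=n^{o(1)}$, a polynomial gap can occur only where the oracle's risk is polynomially smaller than its degrees of freedom.

### 6.1 Future directions

Only the exponent of $n$ is shown to be sharp. We do not know the best dependence on $|S|$ and $R_S$, or whether $\alpha=1/4$ is attainable. The hard graphs are specially built, so the lower bound says nothing about paths or lattices. Our estimator is not practical, and its analysis assumes known variance and $\theta^*\in K_S$ exactly. Removing these restrictions would be of interest.

## Appendix A Algorithms

### A.1 Candidate sets

Given $X\subseteq V$ and an integer $\ell\ge1$, we build a list $\mathcal L(X,\ell)$ of $\ell$-element subsets of $X$. It is empty if $\ell>n$. Call the elements of $X$ *terminals*. For an integer $s\ge1$, put
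$$\tau=(s+1)\ell,\qquad\rho=(s+1)\tau,\qquad b=\lceil n^{2/q}\rceil .$$

First modify the graph. If $v$ has outgoing edges $e_1,\dots,e_d$, replace them by a path $v\to v_1\to\dots\to v_d$ through new vertices. For each $j$, add a vertex $e_j$ and edges $v_j\to e_j\to\mathrm{head}(e_j)$. The resulting DAG $G'$ has at most $n^2$ vertices and out-degrees at most two. For reachability within $V$, deleting edges from $G$ is the same as deleting the corresponding vertices from $G'$.

We use two kinds of forests in $G'$.

*Search trees.* Let $U$ be a set of deleted vertices. If $v\notin U$ reaches at least $\rho$ terminals in $G'-U$, let $T_v$ be a breadth-first tree from $v$ in $G'-U$, stopped when it contains $\rho$ terminals. Otherwise $T_v$ does not exist. The *trunk* of $T_v$ consists of the vertices whose subtree contains more than $\tau$ terminals. It has at most $s$ leaves, so it splits into at most $s$ disjoint directed paths.

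*Flow forests.* Let $I$ be a directed path. By maximum flow, find a largest family of directed paths that start in $I$, end at distinct terminals, and use each vertex at most $4\rho$ times. Each vertex used independently picks one of the paths through it, uniformly at random. Its parent is its predecessor on that path, and it is a root if the path starts there. This gives a forest $F_I$ with roots in $I$.

A *trial* starts with $W=V(G')$ and runs the following stage $q$ times, stopping if $W$ is empty.

1. Set $U=\emptyset$ and draw $t$ uniformly from $\{0,\dots,2sb-1\}$. Repeat $t$ times: draw $v\in W$ uniformly and, if $T_v$ exists, add the paths of its trunk to $U$. Search trees always refer to the current $U$.
2. Form all existing trees $T_v$, $v\in W$, and a forest $F_I$ for every subpath $I$ of every path added to $U$. In each, list the terminals in depth-first preorder and output every run of $\ell$ consecutive terminals.
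3. Draw a vertex $w$ of $G'$ uniformly. Keep in $W$ only those $v$ for which $T_v$ exists and has $w$ in its trunk.

The list $\mathcal L(X,\ell)$ contains the outputs of $Cn^2(2n^2)^q$ independent trials for each $s\le n^2$. The random bits are drawn once and reused for all $(X,\ell)$.

### A.2 Sweeps

An *upward sweep* takes a current estimate $\theta$, data $\tilde y\sim N(\theta^*,\tilde\sigma^2I_n)$ with $\tilde\sigma\ge1$, and a step $\nu>0$. Put $\ell=\lceil(A_q\tilde\sigma L/\nu)^2\rceil$, where $A_q\ge1$ is a large constant, and start with $X=V$.

1. Form the union of the lists $\mathcal L(X\cap\{v:\theta_v\le a\},\ell)$ over $a\in\mathbb R$. Only $n+1$ thresholds matter. If $\ell=1$, use all singletons of $X$ instead.
2. Test the listed sets in a fixed order. Accept $D$ with probability $1-\exp(-e^{t(D)})$, where
$$t(D)=\frac1{\tilde\sigma\sqrt\ell}\sum_{v\in D}\Bigl(\tilde y_v-\theta_v-\frac32\nu\Bigr).$$
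3. At the first acceptance, remove $D$ from $X$ and return to step 1. If the whole list is rejected, stop.

With $P=V\setminus X$, the sweep proposes $\theta+\nu1_P$ and has *gain* $\nu^2|P|$. A *downward sweep* applies the same procedure to $-\theta$, $-\tilde y$ and the reversed graph, and proposes $\theta-\nu1_P$.

### A.3 The estimator

Let $T=\lceil2C_0L^2\rceil$, where $C_0$ is the absolute constant in (5) below, and let $\tilde\sigma^2=T+1$. Draw independent $\zeta_0,\dots,\zeta_T\sim N(0,I_n)$ with average $\bar\zeta$. The vectors $y^{(j)}=y+\tilde\sigma(\zeta_j-\bar\zeta)$ are independent and distributed as $N(\theta^*,\tilde\sigma^2I_n)$.

Start from $\theta=y^{(0)}$. In round $j=1,\dots,T$, run both sweeps from $\theta$ with data $y^{(j)}$, for every step $\nu=2^i\tilde\sigma$ with integer $|i|\le\lceil\log_2n\rceil$. Adopt a proposal of largest gain. After the last round, clip each $\theta_v$ to $[y_v-4n,y_v+4n]$. The result is $\hat\theta^{(q)}$.

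Finite precision suffices. Gains are compared exactly, and acceptance probabilities are Lipschitz in $t(D)$. Each difference $\theta_v-\theta_w$ equals the Gaussian variable $y^{(0)}_v-y^{(0)}_w$ plus an integer multiple of the smallest step. Hence working with $C_qL$ binary places changes some decision with probability at most $n^{-6}$, which the proof below tolerates.

## Appendix B Proofs in Section 3

### B.1 Construction

Let $c_1=5c_0+1$ and fix an integer $p>\max\{c_1+1,(2c_1+3)/(4\varepsilon)\}$. Throughout, $\kappa$ is large. Put
$$N=\kappa^p,\qquad\mu=1/N,\qquad\beta=10\sqrt{\log N},\qquad J=\lceil9\beta N\rceil .$$
The graph has the following parts.

- **Anchors.** There are four directed paths of $2N^4+1$ vertices each, with centers $a_0,a_1,b_0,b_1$.
- **Literals and switches.** Each of the $2\kappa$ literals $\lambda$ is a vertex. It has two switch vertices, with edges $a_1\to\lambda^-\to\lambda\to\lambda^+\to b_0$. A hub vertex has an edge to every switch.
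- **Gates.** For each $i\le N$, take two copies of the gates of $f_i$, with the literal vertices as inputs. Put a one-input AND gate $o_i^-$ on top of the first copy and a one-input OR gate $o_i^+$ on top of the second. These two gates have depth zero. Each AND gate has an edge to each of its inputs. Each OR gate has an edge from each of its inputs.
- **Pendants.** A gate $g$ at depth $j$ has $J_g=9^jJ$ pendant vertices of its own. Edges run from the pendants to an AND gate, and from an OR gate to its pendants.
- **Blocks.** For each $i$, a directed path through $N^2$ new vertices, called block $i$, runs from $o_i^-$ to $o_i^+$.
- **Bounds.** Every literal, gate and pendant $v$ has edges $a_0\to v\to b_1$.

The graph is acyclic, because the following order is topological:

1. the hub and the anchors of $a_0,a_1$;
2. the switches $\lambda^-$ and the AND pendants;
3. the AND gates by increasing depth;
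4. the literals and the blocks;
5. the OR gates by decreasing depth;
6. the switches $\lambda^+$ and the OR pendants;
7. the anchors of $b_0,b_1$.

Let $M$ be the number of vertices outside the anchors and blocks. Then $M\le C\,18^{c_0\log_2\kappa}\beta N^2$, so
$$8N^2+M\le\kappa^{c_1}N^2,\qquad 8N^4\le n\le9N^4. \tag{2}$$

For a key $x$, define $\theta^x$ as follows. On literals and gates it is $\mu$ times the truth value, and on block $i$ it is $\mu f_i(x)$. It is $\mu$ on the anchors of $a_1,b_1$, the switches $\lambda^-$ and the OR pendants. It is zero elsewhere.

Let $A_2$ consist of the hub, the switches $\lambda^-$ of false literals, and the switches $\lambda^+$ of true literals. Let $A_1=V\setminus A_2$. Both sets are weakly connected, $\theta^x$ is monotone on each, and $|S_x|=6\kappa$.

### B.2 Proof of Theorem 3.2(i)

The oracle has risk at most $|A_2|=2\kappa+1$ on $A_2$. From now on we work in the subgraph induced by $A_1$, and write $\hat\theta$ for the oracle fit there. Let $\Omega$ be the event that both of the following hold.

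- $|\xi(I)|\le\beta\sqrt{|I|}$ whenever $I$ is a single vertex or a subpath of an anchor or block.
- For each gate $g$, the sums of $(\xi_v)_+$ and of $(-\xi_v)_+$ over its pendants lie in $[J_g/3,J_g/2]$.

Since $\mathbb E(\xi_v)_+=(2\pi)^{-1/2}$, Gaussian concentration and a union bound give $\mathbb P(\Omega^c)\le N^{-40}$. The loss never exceeds $\|\xi\|^2$, so $\Omega^c$ contributes $o(1)$ to the risk. We now assume $\Omega$.

By Lemma E.1, for every $u$ the set $U_u=\{v:\hat\theta_v>u\}$ maximizes
$$F_u(U)=\sum_{v\in U}(y_v-u)$$
among upper sets. Put $\delta=\kappa^{c_1+1}N^{-2}$, and note that $\delta<\mu/2$.

**Step 1: Anchor centers and literals.** Comparison with the upper set $U_u^*=\{v:\theta^x_v>u\}$ gives
$$\sum_{v\in U_u\triangle U_u^*}|\theta^x_v-u|\le\xi(U_u)-\xi(U_u^*).$$
On each anchor or block, the symmetric difference is a subpath, and it enters the right side with a single sign. So the right side is at most
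$$\beta\bigl(4\sqrt{2N^4+1}+N^2+M\bigr)\le N^4\delta ,$$
by (2). If an anchor center lies in the symmetric difference, so do at least $N^4+1$ vertices of its anchor. Hence each of the four centers is estimated within $\delta$.

The order constraints now place all fitted values outside the anchors in $[-\delta,\mu+\delta]$. A true literal lies between $a_1$ and $b_1$, and a false one between $a_0$ and $b_0$. Thus all literals, and all switches in $A_1$, are estimated within $\delta$.

**Step 2: Gates and blocks.** Fix $u\in(\delta,\mu-\delta)$ and let $U=U_u$. Then $a_0\notin U$, $b_1\in U$, and a literal lies in $U$ exactly when it is true.

Call a gate *released* if it is an AND gate in $U$ or an OR gate outside $U$. The pendants of a released gate can be placed freely. Those of any other gate must lie on the same side as the gate. With the pendants placed optimally, releasing $g$ adds to $F_u$ the amount
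$$B_g=\begin{cases}(y_g-u)+\sum_v(y_v-u)_+&\text{if $g$ is an AND gate},\\ (u-y_g)+\sum_v(u-y_v)_+&\text{if $g$ is an OR gate},\end{cases}$$
where the sums run over its pendants. On $\Omega$ we have $J_g/4\le B_g\le J_g$.

Call a gate *wrong* if its membership in $U$ disagrees with its truth value. Suppose that some gate with index $i$ is wrong. Reset all gates with index $i$, and block $i$, to their truth values, and place their pendants optimally. The result is an upper set. We show that $F_u$ increases.

A wrong released gate has a wrong input. Indeed, a false AND gate in $U$ has a false input, which must also lie in $U$. The case of an OR gate is symmetric. This input is a gate, because the literals are placed correctly.

Link each wrong released gate to one wrong input. Every gate has at most one parent, so the wrong gates split into disjoint chains. In each chain, the deepest gate is the only one that is not released. The reset releases that gate and no other gate of the chain. If it has depth $j$, the chain gains at least
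$$\frac{9^jJ}4-\sum_{k<j}9^kJ\ge\frac J8>\beta N .$$
Resetting the block loses at most $\beta N$. Thus $F_u$ increases, a contradiction.

No gate is therefore wrong for any $u\in(\delta,\mu-\delta)$, and every gate is estimated within $\delta$. So is every block vertex, since block $i$ lies between $o_i^-$ and $o_i^+$.

**Step 3: The total loss.** Write $h=\hat\theta-\theta^x$. Each pendant has $|h_v|\le2\mu$.

On an anchor, $h$ is nondecreasing. Suppose that $h_v>\delta$ at the $j$-th vertex from its end. The anchor vertices with $h\ge h_v$ form a final segment $I$ that avoids the center, and $|I|\ge j$. The fit on $I$ can be shifted slightly in either direction, so $\xi(I)=h(I)\ge|I|h_v$. Thus $h_v\le\beta/\sqrt j$. The symmetric bound holds where $h_v<-\delta$. Altogether,
$$\|h\|^2\le n\delta^2+4M\mu^2+8\beta^2L .$$
By (2) and the choice of $p$, both $R_{S_x}(\theta^x)$ and $|S_x|$ are at most $\kappa^{2c_1+3}\le n^\varepsilon$. ∎

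### B.3 Proof of Theorem 3.2(ii)

For $z\in\{0,1\}^N$, let $\vartheta^z$ equal $\mu z_i$ on block $i$ and zero on literals and gates. Elsewhere let it equal $\theta^x$, which there does not depend on $x$. If $z=(f_i(x))_{i\le N}$, then
$$\|\vartheta^z-\theta^x\|^2\le C\mu^2(\kappa+N\kappa^{c_0})=o(1).$$
So the two Gaussian laws are $o(1)$ apart in total variation.

Given an estimator of polynomial size, test a string $z$ as follows. Sample $y\sim N(\vartheta^z,I_n)$, run the estimator, and draw $i\le N$ uniformly. Let $\hat z_i=1$ if the average of the estimate on block $i$ exceeds $\mu/2$, and $\hat z_i=0$ otherwise. Accept if $\hat z_i=z_i$. A circuit of size $\kappa^{O(1)}$ implements this test up to an error of probability $o(1)$.

Suppose that $z$ is uniform. Given the other bits, predicting $z_i$ is a test between two Gaussian means at distance $\mu N=1$. The test therefore accepts with probability at most $\Phi(1/2)<0.7$.

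Suppose instead that $z=(f_i(x))_{i\le N}$. Each error $\hat z_i\ne z_i$ forces a loss of at least $1/4$ on block $i$. If the risk is at most $N/16$ for every $x$, the test accepts with probability at least $3/4-o(1)$.

By Assumption 3.1, this can happen for only finitely many $\kappa$. Finally, $N/16\ge n^{1/4}/30$ by (2). ∎

## Appendix C Proofs in Section 4

Fix $S$ and $\theta^*\in K_S$. Abbreviate $\mathrm{df}=\mathrm{df}_S(\theta^*)$ and $R=R_S(\theta^*)$. Write $v\preceq w$ if $v$ reaches $w$ in $G-S$. Put
$$s=\max\{|S|,1\},\qquad Q=32\,n^{2/q}(2s)^{q+5}.$$

### C.1 The lists contain reachable sets

**Lemma C.1.** With probability at least $1-n^{-10}$ over the random bits of Appendix A.1, the following holds simultaneously for all $S$, $X$, $\ell$ and $z\in V$. If $z$ reaches at least $Q\ell$ elements of $X$ in $G-S$, then it reaches every element of some set in $\mathcal L(X,\ell)$.

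*Proof.* There are $2^{O(n^2)}$ choices of $(S,X,\ell,z)$ with $\ell\le n$. It suffices to show that, for each choice, one trial with the correct $s$ succeeds with probability at least $(2n^2)^{-q}$.

Call the vertices of $G'$ that represent edges of $S$ *bad*. Let $\mathcal C$ be the set reachable from $z$ in $G'$ without using a bad vertex. In a forest with roots in $\mathcal C$, call a terminal *safe* if it has no bad ancestor. Safe terminals lie in $\mathcal C$, and they form at most $s+1$ runs in preorder. So the trial succeeds as soon as it forms such a forest with at least $\tau$ safe terminals.

Take a tree spanning $\mathcal C$ from $z$. Repeatedly cut off the subtree of a lowest vertex whose remaining subtree has at least $2\rho$ terminals. Out-degrees are at most two, so each resulting *piece* has between $2\rho$ and $4\rho$ terminals. Call the roots of the pieces *good*. Put $p_0=30s^3b$. Since $Q\ell\ge4\rho(p_0(2s)^q+1)$, there are at least $p_0(2s)^q$ good roots.

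We claim the following. Suppose that $W$ contains $p\ge p_0$ good roots at the start of a stage. Then, with probability at least $1/(2n^2)$, either the stage succeeds, or it shrinks $W$ by a factor of at least $b$ and keeps at least $p/(2s)$ good roots.

The claim proves the lemma. Indeed, the second alternative cannot occur $q$ times, since $W$ would then have at most one element but at least $p_0$ good roots.

To prove the claim, say that $v$ is *hit* if $T_v$ exists and its trunk contains a bad vertex. Each draw of a hit vertex in step 1 adds a new bad vertex to $U$. Hence the expected fractions of hit vertices in $W$, summed over $2sb$ successive draws, total at most $s$. By Markov's inequality, with probability at least $1/2$, step 1 ends with at most $|W|/b$ hit vertices. Condition on such an outcome. There are three cases.

*Case 1: some good root $v\in W$ has a tree and is not hit.* Each bad vertex of $T_v$ has at most $\tau$ terminals below it. So at least $\rho-s\tau=\tau$ terminals are safe, and the stage succeeds.

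*Case 2: at least $p/2$ good roots have no tree.* The set $U$ consists of at most $2s^2b$ disjoint paths. Removing the bad vertices leaves at most $3s^2b$ paths, and each of these meets $\mathcal C$ in a final segment. So $U\cap\mathcal C$ is a union of at most $3s^2b$ subpaths considered in step 2.

If the root of a piece has no tree, then at least $\rho$ terminals of the piece are reachable from $U\cap\mathcal C$ within the piece. There are at least $15s^3b$ such pieces. So one subpath $I\subseteq\mathcal C$ reaches at least $5s\rho$ terminals in this way. The pieces are disjoint, so these routes use each vertex at most $4\rho$ times. The family defining $F_I$ therefore has at least $5s\rho$ paths.

In $F_I$, the expected number of path endpoints in the subtree of a vertex equals the number of paths through that vertex. This follows by induction in reverse topological order. Hence the expected number of safe terminals is at least $5s\rho-4s\rho\ge\tau+1$. This number is at most $n$, so it is at least $\tau$ with probability at least $1/n$.

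*Case 3: at least $p/2$ good roots in $W$ are hit.* Some bad vertex lies in the trunks of at least $p/(2s)$ of them. Step 3 draws it with probability at least $n^{-2}$. It then keeps these roots, and keeps only hit vertices. ∎

### C.2 Few degrees of freedom force large reachable sets

**Lemma C.2.** Let $0<\nu\le1/2$ and $\lambda\ge\nu^{-2}$. For $u\in\nu\mathbb Z$, let
$$X_u\subseteq\{v:u+\nu\le\theta^*_v<u+2\nu\}.$$
Suppose that, for each $u$, no $z$ with $\theta^*_z>u$ reaches more than $\lambda$ elements of $X_u$ in $G-S$. Then $\sum_u|X_u|\le C\lambda L^3\,\mathrm{df}$.

*Proof.* On the band $B_u=\{v:u<\theta^*_v<u+2\nu\}$, define
$$w_v=\theta^*_v-u,\qquad m_v=w_v^2\le1,\qquad a_v=m(\{v'\in B_u:v'\preceq v\}).$$
Let $Y_u=\{v\in B_u:a_v\le L\}$. This set is closed under taking predecessors within $B_u$. Masses of subsets of $B_u$ always refer to that band.

**Step 1: Reduction to $Y_u$.** Sample each $v\in B_u$ independently with probability $m_v$, and put $M_u=\sum_{v\in B_u}m_ve^{-a_v}$. The expected number of minimal sampled vertices is at most $eM_u$, and each reaches at most $\lambda$ elements of $X_u$. The expected number of elements of $X_u$ reached by no sampled vertex is at most $\sum_{v\in X_u}e^{-a_v}\le M_u/\nu^2$. Therefore
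$$|X_u|\le4\lambda M_u\le4\lambda\bigl(m(Y_u)+|B_u|/n\bigr).$$
Since $\sum_u|B_u|\le2n$ and $\mathrm{df}\ge1$, it remains to show that
$$\sum_um(Y_u)\le CL^3\,\mathrm{df}. \tag{3}$$

**Step 2: Splitting $Y_u$ into small cells.** Fix $u$ and write $Y=Y_u$. Exchanging the order of summation gives
$$\sum_{v\in Y}m_v\,m(\{v'\in Y:v\preceq v'\})\le L\,m(Y).$$
So the set $Y'$ of vertices in $Y$ whose successors in $Y$ have mass at most $2L$ satisfies $m(Y')\ge m(Y)/2$.

Draw $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$, and mark each vertex of $Y'$ independently with probability $2^{-j}$. Suppose that $v\in Y'$ has $k$ predecessors in $Y'$, counting itself. For the value of $j$ with $1/4<k2^{-j}\le1/2$, exactly one of them is marked with probability at least $3/16$.

For a marked vertex $z$, let $H_z$ be the set of vertices of $Y$ whose only marked predecessor is $z$. Let $H_\emptyset$ be the set of those with none. We can fix a marking such that
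$$\sum_zm(H_z)\ge c\,m(Y)/L,\qquad m(H_z)\le2L\ \text{ for all }z .$$

**Step 3: A feasible perturbation.** Let $D_u$ be the union of $H_\emptyset$ and those $H_z$ with $\sum_{v\in H_z}w_v\xi_v<0$. This set is closed under taking predecessors within $B_u$. For $t\in[0,1]$, put $h^u=-t\,w1_{D_u}$. Then $\|h^u\|^2\le t^2m(Y)$, and
$$\mathbb E\langle\xi,h^u\rangle=t\sum_z\sqrt{\frac{m(H_z)}{2\pi}}\ge c'\,t\,L^{-3/2}m(Y)$$
for an absolute constant $c'\in(0,1]$. Take $t=c'L^{-3/2}$.

The bands with $u/\nu$ of a fixed parity are disjoint. Let $h$ be the sum of their perturbations. Then $\theta^*+h\in K_S$. To see this, let $v\preceq v'$ with $v'\in D_u$. Either $\theta^*_v\le u$, while the new value at $v'$ is at least $u$, or $v\in D_u$ and both values are contracted toward $u$ by the same factor. Lemma E.1(ii) now gives
$$2\,\mathrm{df}\ge\mathbb E\bigl[2\langle\xi,h\rangle-\|h\|^2\bigr]\ge c'^2L^{-3}\sum_um(Y_u),$$
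where the sum runs over the chosen parity. Adding the two parities proves (3). ∎

### C.3 Analysis of one sweep

**Lemma C.3.** Fix $\theta$ and the random bits of the lists, and put $r=\theta^*-\theta$. If $A_q$ is large enough, an upward sweep satisfies the following with probability at least $1-n^{-10}$.

(i) $r(P)\ge\nu|P|$.

(ii) No set in the final list has $r_v\ge2\nu$ at all of its vertices.

*Proof.* Write $\tilde y=\theta^*+\tilde\sigma Z$ and $\omega=\nu\sqrt\ell/\tilde\sigma\ge A_qL$. Each list is determined by the current $X$, and the sweep performs at most $n^{C_q}$ tests.

(i) A test with $t(D)<-\omega/4$ accepts with probability at most $e^{-\omega/4}$. So, outside an event of probability $n^{C_q}e^{-\omega/4}$, we have $(\tilde y-\theta)(P)\ge\frac54\nu|P|$.

After $j$ acceptances there are at most $n^{C_qj}$ possible sets $P$, each of size $j\ell$. Each of them has $\tilde\sigma Z(P)>\nu|P|/4$ with probability at most $e^{-j\omega^2/32}$. A union bound gives (i).

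(ii) The final list depends on the noise through many earlier tests, so we need a different argument. Let $\Lambda_v$ be the sum of $e^{t(D)}$ over all rejected tests with $v\in D$, and let $\Lambda=\max_v\Lambda_v$. Given $Z$, the running value of $e^{\Lambda_v}1\{v\in X\}$ is a nonnegative martingale that starts at one. The maximal inequality gives $\mathbb P(\Lambda_v\ge x)\le e^{-x}$, and hence $\mathbb Ee^{\Lambda/2}\le2n$.

Let $\mathcal T$ be the sequence of test outcomes. It determines all tested sets. If $v$ is never removed, then $\mathbb P(\mathcal T\mid Z)$ depends on $Z_v$ only through the factors $\exp(-e^{t(D)})$ of rejected tests. Its logarithmic derivative in $Z_v$ is therefore $-\Lambda_v/\sqrt\ell$. Gaussian integration by parts gives
$$\mathbb E[Z_v\mid\mathcal T]=-\mathbb E[\Lambda_v\mid\mathcal T]/\sqrt\ell .$$

Suppose that the final list contains a set $D$ on which $r\ge2\nu$. This event and the first such $D$ are determined by $\mathcal T$. Since $D$ was rejected,
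$$\Lambda\ge e^{t(D)}\ge t(D)\ge\frac\omega2+\frac{Z(D)}{\sqrt\ell}.$$
Taking conditional expectations gives $\mathbb E[\Lambda\mid\mathcal T]\ge\omega/2-\mathbb E[\Lambda\mid\mathcal T]$, that is, $\mathbb E[\Lambda\mid\mathcal T]\ge\omega/4$. By Jensen's and Markov's inequalities, this has probability at most $2ne^{-\omega/8}$. ∎

### C.4 Proof of Theorem 4.1

The data of each round are independent of the current estimate. Hence, with probability at least $1-Cn^{-6}$, all of the following hold:

- the conclusion of Lemma C.1, for $G$ and for its reverse;
- the conclusions of Lemma C.3, for all $O(L^3)$ sweeps;
- $\|y^{(0)}-\theta^*\|\le4n\tilde\sigma$ and $\|\xi\|_\infty\le4n$.

We work on this event.

Consider an upward sweep with final set $X$. We claim that
$$\nu^2\,|\{v\in X:r_v\ge4\nu\}|\le B:=C_q\tilde\sigma^2QL^5\,\mathrm{df}. \tag{4}$$
If $\ell=1$, the left side is zero by Lemma C.3(ii). Otherwise $\nu^2\ell\le2(A_q\tilde\sigma L)^2$. Put $\nu_0=\min\{\nu,1/2\}$ and, for $u\in\nu_0\mathbb Z$, let
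$$X_u=\{v\in X:r_v\ge4\nu,\ u+\nu_0\le\theta^*_v<u+2\nu_0\}.$$
Then $X_u\subseteq X\cap\{v:\theta_v\le u-2\nu\}$.

Suppose that some $z$ with $\theta^*_z>u$ reached more than $Q\ell$ elements of $X_u$. By Lemma C.1, the final list would contain a set on which $\theta^*>u$ and $\theta\le u-2\nu$. This contradicts Lemma C.3(ii). So Lemma C.2 applies with step $\nu_0$ and $\lambda=Q\ell\ge\nu_0^{-2}$, and it gives (4). Downward sweeps are symmetric.

Now consider a round that starts with loss $\Delta=\|r\|^2$ and has largest gain $g$. By Lemma C.3(i), the new loss is at most $\Delta-g$. In particular, the loss never increases, so $\|r\|_\infty\le4n\tilde\sigma$ in every round.

Each coordinate therefore has either $|r_v|<4\tilde\sigma/n$, or $4\nu\le|r_v|<8\nu$ for one of the $O(L)$ steps. By (4), the coordinates belonging to one step and one sign contribute at most $64(g+B)$ to $\Delta$. Thus, for an absolute constant $C_0$,
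$$\Delta\le C_0L(g+B). \tag{5}$$
The new loss is at most $(1-1/(C_0L))\Delta+B$. After $T$ rounds the loss is at most
$$16n^2\tilde\sigma^2e^{-2L}+C_0LB\le C_qQL^8\,\mathrm{df}.$$
Clipping does not increase it. Outside our event, the loss after clipping is at most $32n^3+2\|\xi\|^2$, which contributes $O(1)$ to the risk. Since $\mathrm{df}\ge1$, the theorem follows. ∎

### C.5 Proof of Theorem 4.2

Write $\hat\theta=\hat\theta_S$ and $h=\hat\theta-\theta^*$.

**Step 1: A small risk forces $\theta^*$ to be close to a few values.** For $a\le b$, let $\psi_{a,b}(t)=\min\{(t-a)_+,(b-t)_+\}$, applied to vectors coordinatewise. Start with $u_0=\min_v\theta^*_v$. As long as possible, choose $u_j\in(u_{j-1},\max_v\theta^*_v]$ such that $\psi_j=\psi_{u_{j-1},u_j}$ satisfies $\|\psi_j(\theta^*)\|=1$. This stops after some number $k\le n$ of steps. Put $u_{k+1}=\max_v\theta^*_v$, and let $d(t)$ be the distance from $t$ to $\{u_0,\dots,u_{k+1}\}$. By continuity of $\psi_{a,b}$ in $b$,
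$$\sum_vd(\theta^*_v)^2\le k+1 .$$

We show that $k\le3R$. The vectors $e_j=\psi_j(\theta^*)$, $j\le k$, are orthonormal. By Lemma E.1(iii), the Jacobian $\Pi$ of $\hat\theta$ is an orthogonal projection whose range contains $\psi_j(\hat\theta)$. Hence
$$e_j^\top\Pi e_j\ge1-\|\psi_j(\hat\theta)-\psi_j(\theta^*)\|^2 .$$
Also $\sum_j|\psi_j(a)-\psi_j(b)|\le|a-b|$ for all $a,b$. Stein's identity and the Cauchy–Schwarz inequality give
$$k-R\le\sum_j\mathbb E\,e_j^\top\Pi e_j=\sum_j\mathbb E\,\langle\xi,e_j\rangle\langle h,e_j\rangle\le\sqrt{kR}.$$
Therefore $k\le3R$.

**Step 2: Decomposition over levels.** Define
$$\Gamma_u=\sum_v(y_v-u)\bigl(1\{\hat\theta_v>u\}-1\{\theta^*_v>u\}\bigr).$$
Then $\int\Gamma_u\,du=\langle\xi,h\rangle-\|h\|^2/2$. Since $R\le\mathrm{df}$, we get $\mathrm{df}\le2\int\mathbb E\Gamma_u\,du$. Fix $\delta>0$, and split the integral according to whether $d(u)\le\delta$.

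By Lemma E.1(i), $y-\hat\theta$ sums to zero on $\{v:\hat\theta_v>u\}$. So
$$\mathbb E\Gamma_u=\mathbb E\sum_v\bigl[(\hat\theta_v-u)_+-(\theta^*_v-u)_+\bigr]\le\sqrt{nR}.$$
The levels with $d(u)\le\delta$ thus contribute at most $2\delta(k+2)\sqrt{nR}$.

For the other levels, note that vertex $v$ contributes to $\Gamma_u$ only when $u$ lies between $\theta^*_v$ and $\hat\theta_v$. It then contributes at most $|\xi_v|$. If such a level has $d(u)>\delta$, then $d(\theta^*_v)+|h_v|>\delta$. Therefore
$$\int_{d(u)>\delta}\Gamma_u\,du\le\frac{2\sqrt L}\delta\sum_v|h_v|\bigl(d(\theta^*_v)+|h_v|\bigr)+\sum_v\bigl(|\xi_v|-2\sqrt L\bigr)_+|h_v| .$$
By Step 1 and the Cauchy–Schwarz inequality, the right side has expectation at most $C\sqrt L(1+R)/\delta+C\sqrt R$. In total,
$$\mathrm{df}\le C\delta\sqrt n\,(1+R)^{3/2}+\frac{C\sqrt L\,(1+R)}\delta+C\sqrt R .$$
Choosing $\delta=(n(1+R))^{-1/4}$ completes the proof. ∎

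## Appendix D Proofs in Section 5

*Proof of Proposition 5.1.* Put $a_S=\tilde\theta_S-\theta^*$ and $\eta=y^--\theta^*$. The vector $\eta\sim N(0,2I_n)$ is independent of all $a_S$. The definition of $\hat S$ gives
$$\tfrac12\|a_{\hat S}\|^2\le\|a_S\|^2+\mathrm{pen}(S)-2\langle\eta,a_S\rangle+\max_{S'}\bigl\{2\langle\eta,a_{S'}\rangle-\tfrac12\|a_{S'}\|^2-\mathrm{pen}(S')\bigr\}.$$
For fixed $a$, we have $\mathbb E\exp\bigl((2\langle\eta,a\rangle-\|a\|^2/2)/8\bigr)=1$. So the maximum has expectation at most $8\log\sum_{S'}e^{-\mathrm{pen}(S')/8}\le8\log2$.

It remains to show that $\mathbb E\|a_S\|^2\le2R_S(\theta^*)$. Let $a$ and $b$ be the projections of $\xi$ and $t\xi$ onto $K_S-\theta^*$, where $t\ge1$. Then $\langle\xi-a,b-a\rangle\le0$ and $\langle t\xi-b,a-b\rangle\le0$. Adding $t$ times the first inequality to the second gives $\langle b-ta,b-a\rangle\le0$. Hence $(\|b\|-t\|a\|)(\|b\|-\|a\|)\le0$, and so $\|b\|\le t\|a\|$. Take $t=\sqrt2$. ∎

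## Appendix E Auxiliary lemma

**Lemma E.1.** Let $\theta^*\in K_S$, $\hat\theta=\hat\theta_S$ and $h=\hat\theta-\theta^*$.

(i) We have $(y-\hat\theta)(U)\le0$ for every upper set $U$ of $G-S$, with equality for $U_u=\{v:\hat\theta_v>u\}$. Consequently $U_u$ maximizes $\sum_{v\in U}(y_v-u)$ among upper sets.

(ii) Let $P_{\mathcal K}$ be the projection onto the tangent cone $\mathcal K$ of $K_S$ at $\theta^*$. Then $R_S\le\mathrm{df}_S\le\mathbb E\|P_{\mathcal K}\xi\|^2$, and
$$\mathbb E\max_{\theta\in K_S}\bigl\{2\langle\xi,\theta-\theta^*\rangle-\|\theta-\theta^*\|^2\bigr\}=2\,\mathrm{df}_S-R_S .$$

(iii) For almost every $y$, the Jacobian of $\hat\theta$ is the orthogonal projection onto the vectors $x$ such that $x_v=x_w$ for every $(v,w)\in E\setminus S$ with $\hat\theta_v=\hat\theta_w$. Its expected rank is $\mathrm{df}_S$, so $\mathrm{df}_S\ge1$.

*Proof.* These facts are standard. For (i), $\hat\theta+t1_U$ is feasible for $t\ge0$, and also for small $t<0$ when $U=U_u$. Moreover, $U_u$ maximizes $\sum_{v\in U}(\hat\theta_v-u)$.

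For (ii), we have $\|h\|^2\le\langle\xi,h\rangle\le\|P_{\mathcal K}\xi\|\,\|h\|$, and the maximum is attained at $\hat\theta$.

For (iii), near almost every point, projection onto a polyhedral cone agrees with projection onto the span of the smallest face containing the image (Meyer and Woodroofe, 2000). Stein's identity gives the expected rank. ∎
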